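# Hedonic Games, Treewidth, and the Size of the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Additively Separable Hedonic Game, agents are the vertices of a digraph with integer arc weights, and each agent wants a coalition towards which its total weight is large. Hanaka and Lampis [ESA 2022] decide whether such a game has a Nash stable partition with parameter dependence $(t\Delta)^{O(t\Delta)}$, where $t$ is the treewidth and $\Delta$ the maximum degree. Their matching lower bounds for unbounded $\Delta$ use weights exponential in $\Delta$. We ask how the complexity depends on the maximum absolute weight $W$.

For $t\ge2$, given a tree decomposition of width $t$, we solve the problem in time $2^{O(\Phi)}(n+\log W)^{O(1)}$, where
$$\Phi=t\Delta\cdot\min\left\{\rho^{\,t/(t+1)},\ \log(2+\rho),\ \log(t\Delta)\right\},\qquad \rho=\frac{W}{\Delta^{1/t}-1}.$$
Under the ETH this exponent is optimal up to a constant factor. The lower bound holds along every polynomial-time computable sequence of parameter triples on which $\Phi$ grows linearly, with the degree bound relaxed by an absolute constant factor.

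We also show that, for every fixed $t\geq 2$, games of treewidth $t$ with arc weights in $\{-1,1\}$ can be solved in time $2^{O(n^{t/(t+1)})}$ but, under the ETH, not in time $2^{o(n^{t/(t+1)})}$. Under this hypothesis, every additional unit of treewidth therefore makes the problem strictly harder.

## 1 Introduction

Hedonic games describe how selfish agents form groups when each of them cares only about the members of its own group. In an Additively Separable Hedonic Game (ASHG), agent $u$ assigns a weight $w(u,v)$ to every other agent $v$ and evaluates a coalition by adding these weights. A partition is *Nash stable* if nobody gains by moving to another coalition or by leaving to be alone. Deciding whether such a partition exists is the NP-complete problem Nash Stability [13].

Peters [12] began the study of this problem on graphs of small treewidth $t$ and maximum degree $\Delta$. Hanaka and Lampis [7] gave an algorithm with dependence $(t\Delta)^{O(t\Delta)}$. Under the Exponential Time Hypothesis (ETH), they excluded $(t\Delta)^{o(t\Delta)}$ in general, $\Delta^{o(\Delta)}$ for constant pathwidth, and $t^{o(t)}$ for constant degree and weights.

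The first two of these lower bounds rely on agents whose weights are $\pm1,\pm4,\dots,\pm4^{\Delta-1}$. Such an agent can tell exponentially many coalitions apart. An agent who merely has friends and enemies cannot. This suggests the question of the present paper: *how large must the weights be for Nash Stability to be this hard, and what is its complexity when they are smaller?*

| Setting | Optimal exponent | Theorems |
|---|---|---|
| General $t,\Delta,W$ | $\Phi(t,\Delta,W)$ | 7, 8 |
| Fixed $t$, $W\le\Delta^{1/t}$ | $(\Delta W)^{t/(t+1)}$ | 7, 8 |
| Fixed $t$ and $\varepsilon>0$, $W\ge\Delta^{1/t+\varepsilon}$ | $\Delta\log\Delta$ | 7, 8 |
| $W=1$, $t\le\log\Delta$ | $t\,\Delta^{t/(t+1)}$ | 7, 8 |
| $W=1$, $t\ge\log\Delta$ | $t\Delta\log(2t/\log\Delta)$ | 7, 8 |
| Fixed $t$, $W=1$, no degree bound | $n^{t/(t+1)}$ | 14 |

**Table 1.** Results for $t\ge2$. An entry $f$ means that time $2^{O(f)}$ times a polynomial suffices, given a tree decomposition, and that the ETH excludes $2^{o(f)}$ in the sense of the cited theorems. Rows two to five are special cases of the first.

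**Summary of Results.** In the first part of the paper we answer the question for all three parameters at once. We give an algorithm with dependence $2^{O(\Phi)}$, for the function $\Phi$ of the abstract (Theorem 7), and a matching ETH lower bound (Theorem 8). All constants in the algorithm and in the reduction are absolute. The lower bound applies separately to each polynomial-time computable way of letting the parameters grow, and its instances have treewidth at most $t$, weights at most $W$, and degree $O(\Delta)$.

For fixed $t\geq 2$, the answer changes at $W=\Delta^{1/t}$. When $W=o(\Delta^{1/t})$, the dependence on the degree drops from $\Delta^{O(\Delta)}$ to $2^{o(\Delta)}$. When $W=\Delta^{1/t+\varepsilon}$, the ETH already excludes $\Delta^{o(\Delta)}$. In particular, this last bound needs only treewidth two and weights $\Delta^{0.51}$.

In the second part we drop the degree bound and take weights in $\{-1,1\}$. When $\Delta=\Theta(n)$, the bound of [7] is no better than trying all partitions. We show that the optimal exponent under the ETH is $n^{t/(t+1)}$ for every fixed $t\ge2$ (Theorem 14). It is $n^{2/3}$ for treewidth two, $n^{3/4}$ for treewidth three, and so on. Exponents $n^{1-1/d}$ are familiar from $d$-dimensional geometric problems [3]. Here $t+1$ takes the place of the dimension.

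The proofs explain this analogy. To the $t$ vertices of a separator, a coalition looks like a point of $\mathbb Z^t$, namely its vector of values, and a partition looks like a multiset of points. The algorithm exploits the fact that small weights allow few such multisets. The reductions use the same multisets to store truth assignments. Since the exponent changes with every unit of treewidth, neither argument can lose even an additive constant in the width when $t$ is fixed.

**Related work.** The closest work is [7], from which we borrow several gadget ideas: agents who are disliked by their neighbors and so constrain coalitions they cannot join, checkers linked by an Or gadget, and the replacement of a heavy arc by light paths. Combined with the hardness for stars in [7], this replacement already gives NP-hardness for unit weights and treewidth two.

Giménez, Hliněný and Noy [5] used dynamic programming over multisets of vectors to compute the Tutte polynomial in subexponential time on graphs of bounded clique-width. Our signatures are in that spirit, and we count them by the classical generating function method for partitions. Our intermediate piercing problem resembles the $k\times k$ hitting set problems of Lokshtanov, Marx and Saurabh [11].

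The effect of weights on treewidth algorithms has been studied for Min Stable Cut [9] and for verifying core stability [6]. In both cases, unit weights give polynomial time for fixed $t$. The same is true of Nash Stability with connected coalitions [7], which is XALP-complete [2]. Lampis and Lu [10] improved the constant factor in the exponent $\Theta(t\Delta)$ for pure equilibria of graphical games.

## 2 Preliminaries

For tree decompositions and the ETH we refer to [4]. We use the consequence of the ETH that 3-SAT with $N$ variables has no $2^{o(N)}$ algorithm, even when there are $O(N)$ clauses [8]. We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2.

An ASHG is a loopless digraph $G=(V,E)$ on $n$ vertices with integer arc weights $w$, where $w(u,v)=0$ if $uv\notin E$. Degrees, neighbors and treewidth refer to the underlying undirected graph. Bounds on weights refer to absolute values. For $U\subseteq V$, let $N(U)$ be the set of vertices outside $U$ with a neighbor in $U$, and let $N[U]=U\cup N(U)$.

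The *value* of a set $C$ to $v$ is $w(v,C)=\sum_{u\in C}w(v,u)$. In a partition, the *utility* of $v$ is the value of its own class. The vertex is *stable* if its utility is non-negative and at least the value of every other class. This depends only on the restriction of the partition to $N[\{v\}]$. A partition of $V$ is *Nash stable* if all vertices are stable.

**Theorem 1** ([7, Theorem 4]). *Given a tree decomposition of width $t$, Nash Stability can be decided in time $(t\Delta)^{O(t\Delta)}(n+\log W)^{O(1)}$.*

The following operation appears, for $W=1$, in the proof of [7, Theorem 12]. To *split* an arc $uv$ with $|w(u,v)|>W$, delete it and add $\lceil |w(u,v)|/W\rceil$ new vertices $f$ with $w(f,v)=1$. Give the arcs $uf$ non-zero weights of absolute value at most $W$ whose sum is the old weight of $uv$.

**Lemma 2.** *Splitting preserves the existence of a Nash stable partition. For $t\ge2$, it also preserves having treewidth at most $t$.*

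*Proof.* A new vertex $f$ is stable exactly when it is with $v$. When all new vertices are placed in this way, every old vertex gives each coalition the same value as before. For the width, attach the bags $\{u,v,f\}$ to a bag containing $u$ and $v$. ∎

Throughout, $t,\Delta\ge2$ and $W\ge1$ are integers that bound the treewidth, degree and weights from above. We set
$$\rho=\frac{W}{\Delta^{1/t}-1},\qquad \Phi=t\Delta\min\{\rho^{t/(t+1)},\log(2+\rho),\log(t\Delta)\},\qquad L=(\Delta W)^{1/(t+1)}.$$
Hidden constants are absolute, except in Section 4, where $t$ is fixed.

**Lemma 3.**

- *(a) We have $\rho\le Wt/\ln\Delta$, $\ L^t\le\Delta\rho^{t/(t+1)}$, and $\Phi\ge t\Delta^{2/3}$.*
- *(b) If $t\le\log\Delta$, then $\rho\le2W\Delta^{-1/t}$ and $\Phi\le 2tL^t$.*
- *(c) If $t>\Delta^{1/4}$ or $W>\Delta$, then $\Phi=\Omega(t\Delta\log(t\Delta))$.*

*Proof.* Note that $L^t=\Delta(W\Delta^{-1/t})^{t/(t+1)}\geq \Delta^{2/3}$. Part (a) then follows from $(\ln\Delta)/t\le\Delta^{1/t}-1\le\Delta^{1/t}$, since both logarithms in $\Phi$ are at least 1. For (b), use $\Delta^{1/t}-1\ge\Delta^{1/t}/2$.

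For (c), it suffices to show that $\rho=\Omega((t\Delta)^{1/10})$. If $t>\Delta^{1/4}$, then $\Delta^{1/t}-1<t^{4/t}-1=O((\log t)/t)$. Hence $\rho=\Omega(\sqrt t)$, while $t\Delta<t^5$. If $t\le\Delta^{1/4}$ and $W>\Delta$, then $\rho\ge\sqrt\Delta$. ∎

## 3 Parameterization by Treewidth, Degree, and Weight

We present the algorithm in Section 3.1 and show its optimality in Section 3.2.

### 3.1 A Weight-Sensitive FPT Algorithm

The algorithm does not record which neighbors of a separator share a coalition. It records only what the coalitions are worth to the separator.

**Definition 4.** Let $U\subseteq V$. A *partial solution* for $U$ is a partition of $N[U]$ in which all vertices of $U$ are stable. The *$U$-type* of a set $C$ is
$$\big(C\cap N(U),\ (w(x,C\cap U))_{x\in N(U)}\big).$$
The type $(\emptyset,\mathbf 0)$ is *trivial*. The *signature* of a partial solution is the multiset of non-trivial $U$-types of its classes. We write $\mathcal S(U)$ for the set of signatures of all partial solutions for $U$.

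We need a bound on the number of signatures and a way to combine them. The bound is stated for tuples, because up to $t+2$ signatures will be handled together.

**Lemma 5.** *Consider $(t+2)$-tuples of multisets of non-zero vectors in $\mathbb Z^t$. Let $\mathcal N$ be the number of such tuples that have at most $3t\Delta$ non-zero entries in total, with absolute values summing to at most $3t\Delta W$. Then*
$$\ln\mathcal N=O\big(t\Delta\min\{\rho^{t/(t+1)},\log(2+\rho)\}\big).$$

*Proof.* Fix $0<z\le1$ and $\lambda>0$. Put $\theta(v)=z^{|v|_0}e^{-\lambda|v|_1}$, where $|v|_0$ is the number of non-zero entries of $v$. Give a tuple the product of $\theta(v)$ over all its vectors, counted with multiplicity. The sum of these products over all tuples of finite multisets is $\prod_{v\ne0}(1-\theta(v))^{-(t+2)}$. Each tuple counted by $\mathcal N$ contributes at least $z^{3t\Delta}e^{-3\lambda t\Delta W}$. Using $t+2\le3t$ and $-\ln(1-\theta)\le\theta/(1-\theta)$, we obtain
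$$\ln\mathcal N\le3t\Big(\Delta\ln\frac1z+\lambda\Delta W+\sum_{v\ne0}\frac{\theta(v)}{1-\theta(v)}\Big).\tag{1}$$

First take $\lambda=1/W$ and $z=1/(2+2\rho)$. Then $\theta(v)\le1/2$ for $v\neq0$, and
$$\sum_{v\in\mathbb Z^t}\theta(v)=\Big(1+\frac{2z}{e^\lambda-1}\Big)^t\le\Big(1+\frac W\rho\Big)^t=\Delta .$$
So (1) gives $\ln\mathcal N=O(t\Delta\log(2+\rho))$, which proves the lemma when $\rho\ge1$.

Now let $\rho<1$. By Lemma 3(a), it suffices to show that $\ln\mathcal N=O(tL^t)$. If $L<4$, then $L^t=\Delta W/L>\Delta/4$ and the previous bound is enough. Otherwise take $z=1$ and $\lambda=8/L\le2$. For $k\ge1$, the number of vectors with $|v|_1=k$ is at most
$$2^t\binom{k+t-1}{t-1}\le2^{t+1}k\binom{k+t-2}{t-2}.$$
Each of them contributes $1/(e^{\lambda k}-1)\le e^{-\lambda k/2}/(\lambda k)$ to the sum in (1). Since $1-e^{-\lambda/2}\ge\lambda/4$, that sum is at most
$$\frac{2^{t+1}}{\lambda}\,(1-e^{-\lambda/2})^{-(t-1)}\le(8/\lambda)^t=L^t .$$
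As $\lambda\Delta W=8L^t$, we conclude that $\ln\mathcal N\le27tL^t$. ∎

Ordinary dynamic programming on bags would use vectors of dimension $t+1$ and give a worse exponent. We avoid this by merging all parts below a vertex and forgetting that vertex in one step. This step builds the coalitions one at a time.

**Lemma 6.** *Suppose that $t\le\Delta^{1/4}$ and $W\le\Delta$. Let $U_0$ be the disjoint union of $Z,U_1,\dots,U_r$, where $|Z|\le1$, $0\le r\le t+1$, and no edge joins two of $U_1,\dots,U_r$. Suppose that $|N(U_i)|\le t$ for $0\le i\le r$. Then $\mathcal S(U_0)$ can be computed from $\mathcal S(U_1),\dots,\mathcal S(U_r)$ in time $2^{O(\Phi)}n^{O(1)}$.*

*Proof.* Let $B=Z\cup N(U_0)$, so that $N(U_i)\subseteq B$ for all $i$. A *profile* is a tuple $(A,\tau_1,\dots,\tau_r)$ in which $A\subseteq B$ and each $\tau_i$ consists of the set $A\cap N(U_i)$ and an integer vector indexed by $N(U_i)$. Write $\tau_i(x)$ for the entries of this vector, with $\tau_i(x)=0$ for $x\notin N(U_i)$.

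Every $C\subseteq N[U_0]$ has a profile, formed by $A=C\cap B$ and its $U_i$-types. The profile determines the $U_0$-type $\tau_0$ of $C$, whose set is $A\cap N(U_0)$ and whose entries are
$$w(x,C\cap U_0)=w(x,A\cap Z)+\textstyle\sum_{i\geq 1}\tau_i(x).$$
If $Z=\{v\}$, it also determines the value $w(v,C)=w(v,A)+\sum_{i\ge1}\tau_i(v)$. We use these formulas to define $\tau_0$ and the value to $v$ for arbitrary profiles.

We claim that $\sigma_0\in\mathcal S(U_0)$ if and only if there are signatures $\sigma_i\in\mathcal S(U_i)$ for $i\in[r]$, an integer $0\le\eta\le\Delta W$, and a list of profiles such that:

1. the sets $A$ in the list are pairwise disjoint and have union $B$;
2. for $0\le i\le r$, the non-trivial types $\tau_i$ in the list form the multiset $\sigma_i$;
3. if $Z=\{v\}$, every profile has value at most $\eta$ to $v$, with equality when $v\in A$.

Given a partial solution for $U_0$, take the signatures of its restrictions to the sets $N[U_i]$ and the profiles of its classes. If $Z=\{v\}$, let $\eta$ be the utility of $v$. The three conditions then hold.

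Conversely, take partial solutions $\pi_i$ with signatures $\sigma_i$. By condition 2, we can match the classes of non-trivial type in $\pi_i$ with the occurrences of their types in the list. For each profile, form the union of $A$ and the classes matched to it, discarding empty unions. Keep every class of trivial type as a separate class.

The result is a partition of $N[U_0]$ whose restriction to $N[U_i]$ is $\pi_i$, so the vertices of $U_i$ are stable. The classes kept separate have trivial $U_0$-type and value 0 to a vertex of $Z$. Hence the signature is $\sigma_0$, and a vertex of $Z$ is stable by condition 3. This proves the claim.

A *state* is a tuple $(A,\sigma_0,\dots,\sigma_r)$, where $A\subseteq B$ and $\sigma_i$ is a multiset of non-trivial pairs in $2^{N(U_i)}\times\mathbb Z^{N(U_i)}$ whose sets are pairwise disjoint. We require that all vectors together have at most $3t\Delta$ non-zero entries, with absolute values summing to at most $3t\Delta W$.

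Adding up any prefix of the list of profiles of a partial solution gives a state. Indeed, each arc leaving a vertex of $B$ contributes to at most one entry of $\sigma_1,\dots,\sigma_r$, and each arc leaving a vertex of $N(U_0)$ contributes to at most one entry of $\sigma_0$. These are at most $(2t+1)\Delta$ contributions.

There are $2^{O(\Phi)}$ states. To see this, note that a state has at most $t(t+2)$ pairs with a non-empty set. Together with $A$, they can be described by $O(t^3\log\Delta)=O(t\Delta^{2/3})=O(\Phi)$ bits. The remaining pairs are counted by Lemma 5. Its bound is $O(\Phi)$, because $W\le\Delta$ and Lemma 3(a) give $\log(2+\rho)=O(\log(t\Delta))$.

The states can also be listed in time $2^{O(\Phi)}$. Each is obtained from the empty state, through states only, by repeatedly adding a vertex to a set or increasing the absolute value of an entry by one, possibly in a new pair.

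For each $\eta$, build a digraph on the states. It has an arc from one state to another if the second results from adding a profile that satisfies condition 3 and whose set is disjoint from the current set $A$. The two states determine this profile, so arcs are easy to test. By the claim, $\sigma_0\in\mathcal S(U_0)$ exactly when, for some $\eta$, a state $(B,\sigma_0,\dots,\sigma_r)$ with $\sigma_i\in\mathcal S(U_i)$ for all $i\in[r]$ is reachable from the empty state. ∎

**Theorem 7.** *Let $t,\Delta\ge2$ and $W\ge1$. Given an ASHG with degree at most $\Delta$ and weights at most $W$, together with a tree decomposition of width at most $t$, Nash Stability can be decided in time $2^{O(\Phi(t,\Delta,W))}(n+\log W)^{O(1)}$.*

*Proof.* If $t>\Delta^{1/4}$ or $W>\Delta$, use Theorem 1 and Lemma 3(c). Otherwise, make the decomposition nice, with an empty root bag. Every vertex has a unique forget node, and the ancestor relation among these nodes defines a rooted forest on $V$. Every edge of $G$ joins a vertex to one of its ancestors.

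Let $D_v$ consist of $v$ and its descendants. The set $N(D_v)$ lies in the bag left after forgetting $v$, so $|N(D_v)|\le t$. We compute $\mathcal S(D_v)$ bottom-up.

For every child $u$ of $v$, the set $N(D_u)$ has size at most $t$ and lies in $\{v\}\cup N(D_v)$, which has size at most $t+1$. So we can divide the children into at most $t+1$ groups such that, in each group, the union of the sets $N(D_u)$ has size at most $t$. Within a group, merge the sets $D_u$ one by one, using Lemma 6 with $Z=\emptyset$ and $r=2$. Then merge all groups using Lemma 6 with $Z=\{v\}$.

This takes $O(n)$ applications of the lemma. The game has a Nash stable partition if and only if $\mathcal S(D_v)\ne\emptyset$ for every root $v$. ∎

### 3.2 Matching Lower Bounds under the ETH

A lower bound in three parameters should hold however they grow relative to each other. We express this by allowing a sequence of parameter triples, indexed so that $\Phi$ grows linearly.

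**Theorem 8.** *There is an absolute constant $C$ with the following property. Let $t_m,\Delta_m\ge2$ and $W_m\ge1$ be integer sequences, computable in time polynomial in $m$, with $\Phi(t_m,\Delta_m,W_m)=\Theta(m)$. Suppose that an algorithm receives $m$ and an ASHG with degree at most $C\Delta_m$, weights at most $W_m$, and a tree decomposition of width at most $t_m$, and decides Nash Stability in time $2^{o(m)}n^{O(1)}$. Then the ETH is false.*

Since $\rho$ decreases with $\Delta$, we have $\Phi(t,C\Delta,W)=O(\Phi(t,\Delta,W))$, so this matches Theorem 7. The theorem follows from the next reduction.

**Lemma 9.** *There is an absolute constant $c>0$ such that the following holds. Given $t,\Delta,W$ and a 3-CNF formula $\phi$ with at most $c\Phi$ variables, one can construct $2^{O(\Phi^{4/5})}$ ASHGs such that:*

1. *each is constructed, with a tree decomposition of width at most $t$, in time polynomial in $|\phi|+t+\Delta+\log W$;*
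2. *each has degree $O(\Delta)$ and weights at most $W$;*
3. *$\phi$ is satisfiable if and only if at least one of them has a Nash stable partition.*

*Proof of Theorem 8.* Given a formula with $N$ variables, choose $m=\Theta(N)$ with $c\,\Phi(t_m,\Delta_m,W_m)\ge N$ and apply Lemma 9. By Lemma 3(a), $t_m$ and $\Delta_m$ are polynomial in $N$, and hence so is the size of each game. Solving all of them takes time $2^{O(N^{4/5})}\cdot2^{o(N)}=2^{o(N)}$. ∎

It remains to prove Lemma 9. We pass through a problem about points and boxes.

**Definition 10.** An instance of *Piercing* consists of a dimension $s\ge2$, a set $\Lambda$ of labels, multisets $\mu_1,\dots,\mu_s$ of $K\geq1$ labels each, and a non-empty sequence of *rounds*. Each round is a list of *boxes* $A_1\times\dots\times A_s$, whose *sides* $A_i$ are subsets of $\Lambda$. A *solution* is a list of $K$ points of $\Lambda^s$ such that:

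- for every $i$, the $i$-th coordinates of the points form the multiset $\mu_i$;
- in every round, the boxes can be assigned distinct members of the list, each lying in its box.

A *layout* splits each $\mu_i$ into non-empty multisets, the *tracks* of coordinate $i$. We require that if a label $a$ occurs on a track of coordinate $i$, then its multiplicity on that track is at least the number of boxes with $a\in A_i$ in any single round. This is automatic when every round has one box.

**Lemma 11.** *Consider a Piercing instance with a layout of $T$ tracks, each of size at most $\kappa$ and with at most $q$ distinct labels. Let $P$ be the number of pairs consisting of a track and a label occurring on it. For any $W\geq 1$, one can construct in polynomial time an ASHG that has a Nash stable partition if and only if the instance has a solution. The game has weights at most $W$ and degree $O(\kappa\lceil q/W\rceil+P)$, and comes with a tree decomposition of width at most $T$.*

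*Proof.* For every pair of distinct tracks of the same coordinate, add an extra round without boxes. Let $R$ be the total number of rounds. On each track, number the labels by distinct integers in $[q]$. The game has four kinds of gadgets.

1. **Tokens.** For each track $\gamma$, create sets $X_\gamma^0,\dots,X_\gamma^R$ and $Z_\gamma^1,\dots,Z_\gamma^R$. Each is a *copy* of $\gamma$: it has one labeled vertex, a *token*, for each element of the multiset $\gamma$. The tokens of $Z_\gamma^j$ are *probes* of round $j$.

2. **Relays.** For each track $\gamma$ and each $j\in[R]$, create $x=x_\gamma^j$ and a helper $x'$, with $w(x,x')=w(x',x)=1$. For a token $u$ whose label has number $a$, set
$$w(x,u)=\begin{cases}6q+1+2a&\text{if }u\in X_\gamma^{j-1},\\-2q-a&\text{if }u\in X_\gamma^{j},\\-4q-a&\text{if }u\in Z_\gamma^j.\end{cases}$$
In all three cases set $w(u,x)=-1$.

3. **Guards.** If $j$ is the extra round for the tracks $\gamma,\gamma'$, create $g$ and a helper $g'$, with $w(g,g')=w(g',g)=1$. For all $u\in Z_\gamma^j\cup Z_{\gamma'}^j$, set $w(g,u)=1$ and $w(u,g)=-1$.

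4. **Checkers.** For each box $A_1\times\dots\times A_s$ of round $j$, create $y$ and a helper $y'$, with $w(y,y')=s$ and $w(y',y)=-1$. For every coordinate $i$, every track $\gamma$ of $i$, and every $a\in A_i$ occurring on $\gamma$, *reserve* one probe $u\in Z_\gamma^j$ with label $a$ and set $w(y,u)=1$. The definition of a layout allows us to reserve different probes for different boxes.

The intention is that coalitions of tokens are points. Each track carries part of one coordinate of these points along the graph, and the relays copy it from one round to the next. Although the tracks are copied independently, the coordinates of a point stay together because they belong to one coalition. This is why the separator needs only one vertex per track.

*Width and degree.* Number the tracks $1,\dots,T$ and let $B_j=\{x_1^j,\dots,x_T^j\}$. Join $B_j$ to $B_{j+1}$ by the path of bags
$$\{x_1^{j+1},\dots,x_\gamma^{j+1},x_\gamma^j,\dots,x_T^j\},\qquad\gamma=1,\dots,T.$$
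For each checker or guard $y$ of round $j$, attach $B_j\cup\{y\}$ to $B_j$. Each token or helper has at most two neighbors, and they already share a bag, so we can attach a bag of size at most three for it. Since $T\ge2$, the width is at most $T$.

The only arcs of absolute weight greater than 1 go from relays to tokens, with absolute weight at most $9q$, or from checkers to their helpers, with weight $s\le P$. Splitting those heavier than $W$ gives the stated bounds. By Lemma 2, it is enough to prove correctness before splitting.

*From a solution to a stable partition.* In each coordinate $i$, match the points with the elements of $\mu_i$ according to their labels. This gives every point one track in each coordinate. Form one coalition per point, containing one token with the appropriate label from each copy of each of its $s$ tracks.

Within a copy, tokens with equal labels can be distributed freely. The boxes of a round have distinct points and disjoint sets of reserved probes. We can therefore ensure that the coalition of the point assigned to a box receives $s$ of the probes reserved for that box. Place the box's checker $y$ in this coalition and leave $y'$ alone. Each relay and each guard forms a coalition with its helper.

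Tokens and all helpers now have their maximum possible utility. Relays and guards have utility 1 and value every other coalition at 0 or 1. Checkers have utility $s$ and value no coalition above $s$. So the partition is Nash stable.

*From a stable partition to a solution.* A vertex whose outgoing arcs are all negative cannot be with any of its out-neighbors. Also, each helper of a relay or guard must be with that vertex. Hence every relay and every guard has utility exactly 1.

Fix a relay $x=x_\gamma^j$ and write $X=X_\gamma^{j-1}$, $Y=X_\gamma^j$ and $Z=Z_\gamma^j$. Consider the coalitions that meet $X\cup Y\cup Z$. None contains $x'$, so their values to $x$ sum to $|X|$. Those that avoid $X$ have negative value. There are at most $|X|$ others, and each has value at most 1. It follows that there are exactly $|X|$ coalitions, each with one token of $X$ and value exactly 1.

Suppose that the token of $X$ in such a coalition has label number $a$. Then its tokens from $Y\cup Z$ have total absolute weight $6q+2a\le8q$. Two tokens of $Z$ would exceed this, so by counting each coalition has exactly one. The remaining weight is below $4q$, so in the same way each coalition has exactly one token of $Y$. If these two tokens have label numbers $b$ and $c$, then $b+c=2a$. Summing over the coalitions gives
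$$\sum(b-c)^2=2\sum b^2+2\sum c^2-4\sum a^2=0,$$
because $X,Y,Z$ carry the same multiset of labels. Thus $a=b=c$ in every coalition.

Applying this to all relays, we see that a coalition either has no token of a track, or has exactly one token from each copy of the track, all with the same label. In the latter case we say that it *uses* the track. By the guards, no coalition uses two tracks of one coordinate. A coalition that uses a track of every coordinate thus defines a point. The $i$-th coordinates of these points form a sub-multiset of $\mu_i$. Combine the unused labels arbitrarily to extend them to a list of $K$ points with the required coordinates.

Finally, a checker $y$ is not with $y'$, and it values the coalition of $y'$ at $s$ or more. Its own coalition therefore contains at least $s$ of its reserved probes. A coalition has at most one probe per coordinate in each round, so this coalition defines a point in the box of $y$. Two checkers of one round have disjoint reserved probes and hence lie in different coalitions. The list is therefore a solution. ∎

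When $t$ is large compared with $\Delta$, the degree of a checker may be too high. In that range we can afford a little more width, and we spread each checker over many rounds.

**Lemma 12.** *In Lemma 11, suppose that $s=10$, $q=1$, and every round has one box. Then one can instead obtain degree $O(\kappa)$, weights in $\{-1,1\}$, and width at most $T+4$.*

*Proof.* Each track now has a single label. For a given box, list all $s$-tuples of tracks, one per coordinate, whose labels form a point of the box. Let $p\le T^{10}$ be their number. If $p=0$, there is no solution, and we output the game on two vertices with $w(u,v)=1$ and $w(v,u)=-1$.

Otherwise, replace the round of the box by $p$ consecutive rounds. After doing this for all boxes, build tokens, relays and guards as before. In the $\ell$-th round of a box, create a checker $y_\ell$ with weight 1 towards one probe on each track of the $\ell$-th tuple. In place of helpers for these checkers, add vertices $r_0,\dots,r_p$ and $e_1,\dots,e_{p+1}$. Set $w(r_0,e_1)=2$ and $w(e_{p+1},r_p)=-1$, and for $\ell\in[p]$ set
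$$w(y_\ell,e_\ell)=s,\qquad w(r_\ell,e_\ell)=3,\qquad w(r_\ell,e_{\ell+1})=2,$$
$$w(r_\ell,y_\ell)=w(r_\ell,r_{\ell-1})=w(e_\ell,e_{\ell+1})=-1.$$

Add $r_{\ell-1},r_\ell,e_\ell,e_{\ell+1}$ to the bag $B_j$ of the $\ell$-th round, to the bag of $y_\ell$, and to the bags between $B_j$ and $B_{j+1}$. This gives width at most $T+4$. All degrees are $O(\kappa)$ and all weights are at most 10, so splitting with $W=1$ gives the stated bounds.

Given a solution, let the point assigned to the box use the tuple of tracks with index $\ell^*$. As before, distribute the probes so that the coalition of this point contains all $s$ probes of $y_{\ell^*}$, and put $y_{\ell^*}$ there. Put the vertices $e_\ell$ in distinct new coalitions, and put every other $y_\ell$ with $e_\ell$. Put $r_\ell$ with $e_{\ell+1}$ if $\ell<\ell^*$, and with $e_\ell$ otherwise. Each $y_\ell$, $r_\ell$ and $e_\ell$ has utility $s$, 2 and 0, respectively, and none has a better option.

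Conversely, consider a Nash stable partition. The vertices $e_\ell$ and $e_{\ell+1}$ are apart, $r_0$ is with $e_1$, and $r_p$ is not with $e_{p+1}$. Suppose that every $y_\ell$ is with $e_\ell$. If $r_{\ell-1}$ is also with $e_\ell$, then $r_\ell$ values that coalition at 1, the coalition of $e_{\ell+1}$ at 2, and all others at 0. So $r_\ell$ is with $e_{\ell+1}$. By induction $r_p$ is with $e_{p+1}$, a contradiction.

Some $y_\ell$ is therefore apart from $e_\ell$, and it must be with all $s$ of its probes. Its coalition defines a point of the box. The rest of the argument is unchanged. ∎

We now encode formulas by boxes. Labels will have colors, and a point or box is *monochromatic* if all its labels have one color. The *hull* of several boxes is the box whose $i$-th side is the union of their $i$-th sides. We use the following observation.

$(*)$ *If some boxes are monochromatic and have pairwise distinct colors, then a monochromatic point lies in their hull if and only if it lies in one of them.*

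Indeed, all labels of the point's color in the sides of the hull come from the same box.

**Lemma 13.** *Let $s\ge2$ and $k\ge1$, let $d\ge2$ be a power of two, and put $M=\lceil k^{1/s}\rceil$. Let $\phi$ be a 3-CNF formula with at most $ks\log d$ variables. In time polynomial in $|\phi|+k+s+d$, one can construct a family of $s$-dimensional boxes over $3Md$ labels such that $\phi$ is satisfiable if and only if some $3k$ points meet all the boxes.*

*Proof.* Make three copies of every variable, with colors 1, 2 and 3. Let the $j$-th literal of each clause use the copy of color $j$, and force the three copies to agree by a cycle of implications. Every clause now has at most one literal of each color.

Divide the variables of each color into $k$ blocks, possibly empty, of size at most $s\log d$. Give the blocks of each color distinct addresses $\alpha\in[M]^s$. Let $\Lambda=[3]\times[M]\times\{0,1\}^{\log d}$, where the first component is the color. The *cell* of the block with color $j$ and address $\alpha$ is the box
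$$\prod_{i=1}^s\big(\{j\}\times\{\alpha_i\}\times\{0,1\}^{\log d}\big).$$
Give each variable of the block its own bit among the $s\log d$ free bits. A point of the cell then encodes an assignment to the block, and the points that make a given literal true form a box inside the cell.

Our family consists of all cells and, for each clause, the hull of the boxes of its literals. The $3k$ cells are pairwise disjoint. So $3k$ points meet them all exactly when there is one point in each cell. Such points encode an assignment, and every assignment arises in this way. By $(*)$, they meet the box of a clause exactly when the assignment satisfies that clause. ∎

*Proof of Lemma 9.* We will choose $s,k,d$ and an integer $h\ge1$. Apply Lemma 13, and write $K=3k$ and $Q=3Md$. Put each box in its own round, and create one Piercing instance for every choice of $\mu_1,\dots,\mu_s$. There are at most $(K+1)^{sQ}$ instances, and $\phi$ is satisfiable exactly when one of them has a solution.

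To obtain a layout, set $\kappa=\lceil K/h\rceil$ and $q=\lceil Q/h\rceil$. Sort $\mu_i$ by label. Cut it after every $\kappa$-th element and after every $q$-th label of $\Lambda$, and discard empty parts. There are at most $h-1$ interior cuts of each kind, so $T\le s(2h-1)$ and $P\le s(Q+h)$. By Lemma 11, it suffices to arrange that
$$ks\log d=\Omega(\Phi),\qquad sQ\log(K+1)=O(\Phi^{4/5}),\tag{2}$$
$$s(2h-1)\le t,\qquad \kappa\lceil q/W\rceil+s(Q+h)=O(\Delta).\tag{3}$$
In the last of the following three cases, we use Lemma 12 in place of (3).

**Case 1: $\rho\le1$.** Here $\Delta^{1/t}\ge W+1$, so $t\le\log\Delta$ and $W\le L\le\Delta^{1/t}$. Take
$$s=t,\qquad h=1,\qquad d=2,\qquad k=\lceil L^t\rceil.$$
Then $M\le\lceil L\rceil$ and $q=Q=O(L)=O(\sqrt\Delta)$. Therefore $\kappa\lceil q/W\rceil=O(L^{t+1}/W)=O(\Delta)$ and $s(Q+h)=O(\sqrt\Delta\log\Delta)$, which gives (3).

By Lemma 3(b), $ks\log d\ge\Phi/2$. Also $sQ\log(K+1)=O(\sqrt\Delta\log^2\Delta)$, whereas $\Phi^{4/5}\ge\Delta^{8/15}$ by Lemma 3(a). This gives (2).

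**Case 2: $\rho>1$ and $t\le\Delta^{1/4}$.** Let $s=\min\{t,\lfloor\log\Delta\rfloor\}\geq 2$, and let $h$ be the largest integer with $s(2h-1)\le t$. Then $t/3\le sh\le t$. Take $k=h\Delta$, so that $\kappa=3\Delta$. Let $d$ be the smallest power of two greater than $\min\{\rho,\Delta^{1/4}\}$.

We claim that $M\rho=O(hW)$ and $M=O(\sqrt\Delta)$. If $t\le\log\Delta$, then $s=t$, $h=1$ and $M\le2\Delta^{1/t}$, and we apply Lemma 3(b). Otherwise $s=\lfloor\log\Delta\rfloor$ and $k\le\Delta^2$, so $M=O(1)$, while $\rho\le Wt/\ln\Delta=O(hW)$.

It follows that $q=O(W)$ and $Q=O(\Delta^{3/4})$, which gives (3). The choice of $d$ implies $\log d=\Omega(\min\{\log(2+\rho),\log(t\Delta)\})$, and so
$$ks\log d\ge\tfrac13t\Delta\log d=\Omega(\Phi).$$
Finally, $sQ\log(K+1)=O(\Delta^{3/4}\log^2\Delta)$, whereas $\Phi\ge t\Delta$ because $\rho>1$. This gives (2).

**Case 3: $\rho>1$ and $t>\Delta^{1/4}$.** We may assume that $t$ exceeds a suitable absolute constant. Otherwise $\Phi$ is bounded, and a small enough $c$ makes $c\Phi<1$. Take
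$$s=10,\qquad h=\lfloor t/30\rfloor,\qquad k=h\Delta\le t^5,$$
and let $d$ be the smallest power of two greater than $t^{1/4}$. Then $M\le\lceil\sqrt t\rceil$ and $Q=O(t^{3/4})$. For large $t$ we have $Q\le h$, so $q=1$.

Since $\kappa=3\Delta$, Lemma 12 gives degree $O(\Delta)$, unit weights, and width at most $20h+4\le t$. Moreover, $ks\log d=\Omega(t\Delta\log t)=\Omega(\Phi)$ and $sQ\log(K+1)=O(t^{3/4}\log t)$. As $\Phi\ge t$, this gives (2). ∎

## 4 Unit Weights and Fixed Treewidth

We now remove the degree bound and measure the running time by the number of agents. Lemma 9 spends a whole round on each clause, so its games are too large to give a tight bound in $n$. We will instead fit the entire formula into nine rounds.

**Theorem 14.** *Fix $t\ge2$. On ASHGs with treewidth at most $t$ and arc weights in $\{-1,1\}$, Nash Stability can be decided in time $2^{O(n^{t/(t+1)})}$. Under the ETH, it cannot be decided in time $2^{o(n^{t/(t+1)})}$.*

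*Proof.* For the algorithm, compute a tree decomposition of width at most $t$, which takes linear time for fixed $t$ [1]. Then apply Theorem 7 and Lemma 3(b) with $\Delta=\max\{n,2^t\}$ and $W=1$.

For the lower bound, start from a formula $\phi$ with $N$ variables in which every clause has at most three literals, on distinct variables, and every variable occurs in at most three clauses. The ETH excludes time $2^{o(N)}$ for such formulas. To see this, take a formula with linearly many clauses, give every occurrence its own variable, and link the occurrences of each original variable by a cycle of implications.

We construct in polynomial time an equivalent game with $n=O(N^{(t+1)/t})$ vertices, which proves the theorem.

Greedily give the variables colors $\chi(v)\in[7]$ so that variables sharing a clause have different colors. Likewise, divide the clauses into seven groups so that clauses in the same group share no variable. Let $M=\lceil N^{1/t}\rceil$ and give the variables distinct addresses $\alpha(v)\in[M]^t$.

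Our Piercing instance has dimension $t$ and label set $\Lambda=[7]\times[M]\times\{0,1\}$, where the first component is the color. For $\beta\in\{0,1\}^t$, let $p(v,\beta)$ be the point whose $i$-th coordinate is $(\chi(v),\alpha_i(v),\beta_i)$.

1. **Multisets.** Every variable $v$ contributes the labels $(\chi(v),\alpha_i(v),0)$ and $(\chi(v),\alpha_i(v),1)$ to $\mu_i$. Thus $K=2N$.

2. **Variable rounds.** For each $b\in\{0,1\}$, one round contains the boxes $S_{v,b}=\{p(v,\beta):\beta_1=b\}$ for all variables $v$.

3. **Clause rounds.** A literal asserting $v=b$ has the box $\{p(v,\beta):\beta_1=0,\ \beta_2=b\}$. The box of a clause is the hull of the boxes of its literals. Each of the seven groups of clauses forms one round.

Use one track per coordinate. This is a layout. Indeed, a box with label $a$ in its $i$-th side involves a variable that contributes $a$ to $\mu_i$, and different boxes of a round involve different variables.

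Suppose that $\phi$ has a satisfying assignment. For a variable $v$ with value $b$, choose $p(v,\beta)$ for $\beta=(0,b,0,\dots,0)$ and for the bitwise complement of this vector. These $2N$ points have the required multisets of coordinates, and there is one in every $S_{v,b}$. Assign to each clause the point in $S_{v,0}$ for a variable $v$ that satisfies it. These points are distinct within each round, so we have a solution.

Conversely, the $2N$ boxes $S_{v,b}$ are pairwise disjoint, so a solution consists of exactly one point from each. In particular, all its points are monochromatic. Give $v$ the value $\beta_2$ of the point in $S_{v,0}$. By $(*)$, the point assigned to a clause lies in the box of one of its literals, and that literal is true.

Apply Lemma 11 with $W=1$, $T=t$, $\kappa=2N$ and $q=14M$. The game has treewidth at most $t$ and arc weights in $\{-1,1\}$. There are nine rounds and no guards, and every side of a box has at most six labels. Before splitting, the game therefore has $O(N)$ vertices and arcs, with weights $O(M)$. After splitting, it has $O(NM)=O(N^{(t+1)/t})$ vertices. ∎

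## 5 Conclusions and Open Problems

For treewidth at least two, and assuming the ETH, we have determined up to a constant factor how the exponent of Nash Stability depends on treewidth, degree and maximum weight. The constant itself remains open.

Two further questions arise from Theorem 14. First, graphs of treewidth two are planar, so the ETH excludes time $2^{o(n^{2/3})}$ for planar games with unit weights. Can all such games be solved in time $2^{O(n^{1-\varepsilon})}$ for some $\varepsilon>0$? Second, our decompositions attach many small bags to a central path, so the pathwidth of our instances can exceed $t$. Since even an additive change in the width affects the exponent, the exact exponent for each fixed pathwidth is a separate question.
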